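# A Short Convergence Proof for an Iteration Solving a Variational Inequality and a Generalized Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Pan, Kang, and Kwun. It concerns a variational inequality and a generalized equilibrium problem with inverse strongly monotone data, linked by a surjective strongly monotone mapping. As in the original proof, a solution is assumed to exist and the step sizes stay away from zero. One estimate and one weak compactness argument suffice, and several of the original hypotheses are not needed.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given positive constants $L,\nu,\eta,\zeta$ and a mapping $\phi:C\to C$, we call $T:C\to H$

(i) *$L$-Lipschitz* if $\|Tu-Tv\|\le L\|u-v\|$;

(ii) *$\nu$-strongly monotone* if $\langle Tu-Tv,u-v\rangle\ge\nu\|u-v\|^2$;

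(iii) *$\eta$-inverse strongly monotone* if $\langle Tu-Tv,u-v\rangle\ge\eta\|Tu-Tv\|^2$;

(iv) *$\zeta$-inverse strongly $\phi$-monotone* if $\langle Tu-Tv,\phi(u)-\phi(v)\rangle\ge\zeta\|Tu-Tv\|^2$.

Each inequality is required for all $u,v\in C$. Note that (iii) makes $T$ monotone and $(1/\eta)$-Lipschitz.

For $A,B:C\to H$ and $\theta:C\times C\to\mathbb R$, the generalized equilibrium problem and the variational inequality have the solution sets

$$EP(\theta,A)=\{z\in C:\ \theta(z,v)+\langle Az,v-z\rangle\ge0\ \ \forall v\in C\},$$

$$VI(B,\phi,C)=\{x\in C:\ \langle Bx,\phi(v)-\phi(x)\rangle\ge0\ \ \forall v\in C\}.$$

For background, see [1, 2]. Pan, Kang, and Kwun [3] considered the problem of finding $x$ with

$$x\in VI(B,\phi,C),\qquad \phi(x)\in EP(\theta,A).\tag{1}$$

They solved it by a viscosity iteration of the kind introduced by Moudafi [4]. Their proof first establishes boundedness, and then asymptotic regularity by Suzuki's lemma [5]. It identifies weak cluster points by two separate arguments, one using maximal monotonicity, and ends with Xu's lemma [6].

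Shorter arguments are available for related iterations. Maingé [7] replaced asymptotic regularity by a case distinction on the monotonicity of the error, and Saejung and Yotkaew [8] packaged this as a lemma on real sequences. Aoyama and Kohsaka [9] treated viscosity iterations for sequences of quasinonexpansive mappings. Aoyama [10] gave short proofs by reduction to general theorems of this type, and a recent sequence lemma for Halpern's method appears in [11]. The shortest route to the theorem of [3] that we can assemble from the literature is to change variables and follow [7–9]. It still needs properties of resolvents, an induction for boundedness, a demiclosedness argument, and the lemmas of Maingé and Xu or a combination of them.

Our purpose is a direct proof, based on two observations. First, the two forward–backward steps of the algorithm satisfy the same inequality, and this inequality both decreases the distance to a solution and identifies weak limits. Second, the viscosity step produces a negative quadratic term. If this term is kept, the iterates are automatically bounded along the only indices that could obstruct convergence. The proof therefore needs no preliminary boundedness, no asymptotic regularity, no case distinction, and no fixed point theory for nonexpansive mappings.

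Several ingredients are known. Lemma 1 is Minty's argument [12], in the form used for bifunctions in [1]. The use of inverse strong monotonicity in Lemma 2 is standard; see, for example, [13]. The last step of the main proof is the elementary computation behind Xu's lemma. The idea of absorbing the residual into the error term of Xu's recursion is also not ours. We recall it from work on split feasibility problems, where boundedness is proved first, although we cannot name its first appearance. Our contribution is to combine this idea with the two observations above.

## 2. Preliminaries

We use only textbook facts about Hilbert spaces, chiefly the following. The projection onto a nonempty closed convex set $K$ is nonexpansive, and $y=\operatorname{proj}_Kx$ if and only if $y\in K$ and $\langle x-y,v-y\rangle\le0$ for all $v\in K$. Bounded closed convex sets are weakly compact and weakly sequentially compact. Convex lower semicontinuous functions on $C$ are weakly lower semicontinuous and have continuous affine minorants.

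In this section, $A:C\to H$ is $\eta$-inverse strongly monotone, and $\theta:C\times C\to\mathbb R$ satisfies, for all $u,v,w\in C$:

(C1) $\theta(u,u)=0$;

(C2) $\theta(u,v)+\theta(v,u)\le0$;

(C3) $\limsup_{t\downarrow0}\theta(tw+(1-t)u,v)\le\theta(u,v)$;

(C4) $\theta(u,\cdot)$ is convex and lower semicontinuous.

Put $\Theta(u,v)=\theta(u,v)+\langle Au,v-u\rangle$. Since $A$ is monotone and continuous, $\Theta$ also satisfies (C1)–(C4).

**Lemma 1.** *A point $z\in C$ lies in $EP(\theta,A)$ if and only if $\Theta(v,z)\le0$ for all $v\in C$. In particular, $EP(\theta,A)$ is closed and convex.*

*Proof.* Necessity follows from (C2). Conversely, let $v\in C$ and $v_t=tv+(1-t)z$ with $0<t<1$. Then

$$0=\Theta(v_t,v_t)\le t\,\Theta(v_t,v)+(1-t)\Theta(v_t,z)\le t\,\Theta(v_t,v),$$

so $\Theta(z,v)\ge0$ by (C3). The last assertion follows from (C4). $\square$

For $u,z\in C$ and $\tau>0$, consider the relation

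$$\theta(z,v)+\langle Au,v-z\rangle+\frac1\tau\langle v-z,z-u\rangle\ge0,\quad\forall v\in C.\tag{2}$$

When $\theta=0$, it says that $z=\operatorname{proj}_C(u-\tau Au)$.

**Lemma 2.** (a) *If (2) holds and $p\in EP(\theta,A)$, then*

$$\|z-p\|^2\le\|u-p\|^2-\Big(1-\frac{\tau}{2\eta}\Big)\|u-z\|^2.$$

(b) *If the triples $(u_n,z_n,\tau_n)$ satisfy (2), $0<a\le\tau_n\le2\eta$, $u_n-z_n\to0$, and $z_n\rightharpoonup \bar z$, then $\bar z\in EP(\theta,A)$.*

*Proof.* Let $v\in C$. By (C2) and (2),

$$\Theta(v,z)\le\langle Au-Av,v-z\rangle+\frac1\tau\langle v-z,z-u\rangle.$$

Writing $v-z=(u-z)-(u-v)$, we get

$$\langle Au-Av,v-z\rangle\le\|Au-Av\|\,\|u-z\|-\eta\|Au-Av\|^2\le\frac{\|u-z\|^2}{4\eta}.$$

Since $2\langle v-z,z-u\rangle=\|u-v\|^2-\|z-v\|^2-\|u-z\|^2$, it follows that

$$2\tau\,\Theta(v,z)+\Big(1-\frac\tau{2\eta}\Big)\|u-z\|^2\le\|u-v\|^2-\|z-v\|^2.\tag{3}$$

For (a), take $v=p$ and use $\Theta(p,z)\ge0$. In (b), the right side of (3) tends to $0$ for each fixed $v$. Hence $\Theta(v,\bar z)\le\liminf_n\Theta(v,z_n)\le0$, and Lemma 1 applies. $\square$

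The next lemma is classical [1, 2] and **is not used in the convergence proof**. It only shows that the algorithm is well defined. For completeness we prove it, using the separation argument of [14].

**Lemma 3.** *For all $u\in C$ and $\tau>0$, exactly one $z\in C$ satisfies (2).*

*Proof.* If $z$ and $z'$ both satisfy (2), test each with the other and add. By (C2), $\|z-z'\|^2\le0$.

For existence, put $b=u-\tau Au$ and

$$g(v,z)=\tau\theta(v,z)+\tfrac12\|z-b\|^2-\tfrac12\|v-b\|^2.$$

The sets $\{z\in C:g(v,z)\le\varepsilon\}$, for $v\in C$ and $\varepsilon>0$, are closed, convex, and bounded. Suppose that finitely many of them, given by $v_1,\dots,v_m$, have empty intersection. We may take a common $\varepsilon$. Separate $(\varepsilon,\dots,\varepsilon)$ from the convex set

$$\{s\in\mathbb R^m:\ \text{some }z\in C\text{ has }g(v_i,z)\le s_i\text{ for all }i\}.$$

This set is stable under increasing coordinates, so we obtain $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_ig(v_i,z)\ge\varepsilon$ for all $z\in C$. At $z=\sum_j\lambda_jv_j$, (C4) and (C2) give $\varepsilon\le\sum_{i,j}\lambda_i\lambda_jg(v_i,v_j)\le0$, a contradiction.

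By weak compactness, all the sets have a common point $z$. Then $\tau\theta(v,z)+\langle v-b,z-v\rangle\le g(v,z)\le0$ for all $v\in C$. Lemma 1, with the $\tau$-inverse strongly monotone mapping $v\mapsto(v-b)/\tau$ in place of $A$, now gives (2). $\square$

## 3. Main Results

Let $\theta$ satisfy (C1)–(C4), and let $A:C\to H$ be $\eta$-inverse strongly monotone. Suppose that $\phi:C\to C$ is $\nu$-strongly monotone and onto, $B:C\to H$ is $\zeta$-inverse strongly $\phi$-monotone, and $\varrho:C\to H$ is $L$-Lipschitz. Fix $\varsigma>0$ and sequences $\zeta_n,\eta_n\in[0,1]$ and $\varpi_n,\tau_n>0$. Write $\Delta$ for the solution set of (1).

Strong monotonicity gives $\|\phi(x)-\phi(y)\|\ge\nu\|x-y\|$. Thus $\phi$ has a $(1/\nu)$-Lipschitz inverse $\psi:C\to C$.

**Algorithm 4** (see [3]). Starting from any $x_0\in C$, determine $u_n,z_n,y_n,x_{n+1}\in C$ for $n\ge0$ by

$$\begin{gathered}
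u_n=\operatorname{proj}_C[\phi(x_n)-\varpi_nBx_n],\\
\theta(z_n,v)+\langle Au_n,v-z_n\rangle+\frac1{\tau_n}\langle v-z_n,z_n-u_n\rangle\ge0,\quad\forall v\in C,\\
y_n=\operatorname{proj}_C[\zeta_n\varsigma\varrho(x_n)+(1-\zeta_n)z_n],\\
\phi(x_{n+1})=\eta_n\phi(x_n)+(1-\eta_n)y_n.
\end{gathered}\tag{4}$$

**Theorem 5.** *In the setting above, let $\Delta\neq\emptyset$ and $\varsigma L<\nu$. Assume that*

(s1) *$a\le\varpi_n\le2\zeta$ and $a\le\tau_n\le2\eta$ for some $a>0$ and all $n$;*

(s2) *at least two of the inequalities $\sup_n\varpi_n<2\zeta$, $\ \sup_n\tau_n<2\eta$, $\ \inf_n\eta_n>0$ hold;*

(s3) *$\zeta_n\to0$ and $\sum_n(1-\eta_n)\zeta_n=\infty$.*

*Then exactly one $x^*\in\Delta$ satisfies*

$$\langle\varsigma\varrho(x^*)-\phi(x^*),\phi(x)-\phi(x^*)\rangle\le0,\quad\forall x\in\Delta,\tag{5}$$

*and the sequence $\{x_n\}$ of Algorithm 4 converges strongly to $x^*$.*

*Proof.* We first identify the limit. Put

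$$w_n=\phi(x_n),\qquad G=B\circ\psi,\qquad f=\varsigma\varrho\circ\psi,\qquad \gamma=1-\varsigma L/\nu\in(0,1).$$

Then $G$ is $\zeta$-inverse strongly monotone and $f$ is $(1-\gamma)$-Lipschitz. The nonempty set

$$\Omega=\phi(\Delta)=EP(0,G)\cap EP(\theta,A)$$

is closed and convex by Lemma 1. For $x^*\in\Delta$, condition (5) says that $\phi(x^*)$ is a fixed point of the contraction $\operatorname{proj}_\Omega\circ f$ of $\Omega$. By Banach's principle there is exactly one such point $p=\phi(x^*)$. With $q=f(p)-p$, we have

$$\langle q,v-p\rangle\le0,\quad\forall v\in\Omega.\tag{6}$$

Next we estimate $d_n=\|w_n-p\|^2$. The first two lines of (4) are instances of (2), with data $(0,G)$ and $(\theta,A)$ respectively. Applying Lemma 2(a) to each gives

$$\|z_n-p\|^2\le d_n-\Big(1-\frac{\varpi_n}{2\zeta}\Big)\|w_n-u_n\|^2-\Big(1-\frac{\tau_n}{2\eta}\Big)\|u_n-z_n\|^2.\tag{7}$$

The projection inequality for $y_n$ gives

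$$\begin{aligned}
2\|y_n-p\|^2&\le2\big\langle\zeta_n(f(w_n)-f(p))+\zeta_nq+(1-\zeta_n)(z_n-p),\,y_n-p\big\rangle\\
&\le(1-\gamma)\zeta_n\big(d_n+\|y_n-p\|^2\big)+2\zeta_n\langle q,y_n-p\rangle\\
&\qquad+(1-\zeta_n)\big(\|z_n-p\|^2+\|y_n-p\|^2-\|z_n-y_n\|^2\big).
\end{aligned}$$

The total coefficient of $\|y_n-p\|^2$ on the right is $1-\gamma\zeta_n$. Therefore, setting

$$h_n=2\langle q,y_n-p\rangle-\gamma\|y_n-p\|^2,$$

we have

$$\|y_n-p\|^2\le(1-\gamma)\zeta_nd_n+\zeta_nh_n+(1-\zeta_n)\big(\|z_n-p\|^2-\|z_n-y_n\|^2\big).\tag{8}$$

Insert (7) and (8) into the identity

$$d_{n+1}=\eta_nd_n+(1-\eta_n)\big(\|y_n-p\|^2-\eta_n\|y_n-w_n\|^2\big),$$

and use $\eta_n\ge(1-\zeta_n)\eta_n$ in its last term. With $\sigma_n=\gamma(1-\eta_n)\zeta_n$, this yields

$$d_{n+1}\le(1-\sigma_n)d_n+(1-\eta_n)\big[\zeta_nh_n-(1-\zeta_n)r_n\big],\tag{9}$$

where

$$r_n=\Big(1-\frac{\varpi_n}{2\zeta}\Big)\|w_n-u_n\|^2+\Big(1-\frac{\tau_n}{2\eta}\Big)\|u_n-z_n\|^2+\|z_n-y_n\|^2+\eta_n\|y_n-w_n\|^2.$$

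All four terms of $r_n$ are nonnegative by (s1).

Now fix $\varepsilon>0$. We claim that

$$\zeta_nh_n-(1-\zeta_n)r_n\le\gamma\varepsilon\zeta_n\quad\text{for all large }n.\tag{10}$$

Otherwise, along a subsequence,

$$0\le(1-\zeta_n)r_n<\zeta_n(h_n-\gamma\varepsilon).\tag{11}$$

The rest of the argument for (10) takes place along this subsequence. By (11), $h_n>\gamma\varepsilon>0$, which forces $\gamma\|y_n-p\|<2\|q\|$. So $y_n$ and $h_n$ are bounded, and (11) gives $r_n\to0$ because $\zeta_n\to0$. By (s2), at least three of the four vectors

$$w_n-u_n,\qquad u_n-z_n,\qquad z_n-y_n,\qquad y_n-w_n$$

tend to $0$. Their sum is $0$, so all four do. Along a further subsequence, $y_n$, $z_n$, and $u_n$ thus have a common weak limit $\bar z$. Lemma 2(b), applied to each of the first two lines of (4), shows that $\bar z\in\Omega$. Letting $n\to\infty$ in $\gamma\varepsilon<h_n\le2\langle q,y_n-p\rangle$ gives $\gamma\varepsilon\le2\langle q,\bar z-p\rangle$, contrary to (6). This proves (10).

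By (9) and (10), there is $N$ such that $d_{n+1}-\varepsilon\le(1-\sigma_n)(d_n-\varepsilon)$ for all $n\ge N$. Since $0\le\sigma_n<1$ and $\sum_n\sigma_n=\infty$,

$$d_{n+1}-\varepsilon\le(d_N-\varepsilon)\prod_{j=N}^n(1-\sigma_j)\longrightarrow0.$$

As $\varepsilon$ was arbitrary, $d_n\to0$. Hence $\|x_n-x^*\|\le\|w_n-p\|/\nu\to0$. $\square$

**Remark 6.** Theorem 5 of [3] has the same setting, with $\Delta\ne\emptyset$ and with $\phi$ also weakly continuous. Its parameter conditions are

(r1) $\varpi_n\in(a_1,a_2)\subset(0,2\zeta)$ and $\varpi_{n+1}-\varpi_n\to0$;

(r2) $\tau_n\in(a_3,a_4)\subset(0,2\eta)$ and $\tau_{n+1}-\tau_n\to0$;

(r3) $\eta_n\in[a_5,a_6]\subset(0,1)$;

(r4) $\zeta_n\to0$ and $\sum_n\zeta_n=\infty$;

(r5) $\varsigma L<\nu<2\zeta$.

These are understood with $a_1,a_3>0$ and $a_2<2\zeta$, as the proof in [3] requires at its formula (29) and after its formula (40). They then imply (s1)–(s3), even when $a_4=2\eta$. So Theorem 5 above contains the theorem of [3] in full. It also shows that the weak continuity of $\phi$, the two conditions on successive differences, and the inequality $\nu<2\zeta$ can be omitted.

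**Remark 7.** Read literally, (r1) and (r2) also allow the intervals to reach the endpoints. Theorem 5 covers every such reading except $a_1=0$, $a_3=0$, and $(a_2,a_4)=(2\zeta,2\eta)$. Under each of these three readings the statement is false.

To see this, take $H=C=\mathbb R$, $\phi=I$, $\theta=0$, $\varrho\equiv1$, $\varsigma=\nu=\zeta=\eta=1$, $L=\eta_n=1/2$, $\zeta_n=1/(n+2)$, and $x_0=1$. Choose, respectively,

(i) $A=0$, $B=I$, $\varpi_n=\zeta_n$, $\tau_n=1$;

(ii) $A=I$, $B=0$, $\varpi_n=1$, $\tau_n=\zeta_n$;

(iii) $A=B=I$, $\varpi_n=\tau_n=2-\zeta_n/2$.

In each case $\Delta=\{0\}$ and $z_n=m_nx_n$ with $m_n\ge1-\zeta_n$. If $x_n\ge1/2$, then $y_n\ge\zeta_n+(1-\zeta_n)^2/2\ge1/2$, and so $x_{n+1}\ge1/2$. Hence $\{x_n\}$ does not converge to $0$.

## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

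[2] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[3] X. Pan, S. M. Kang, and Y. C. Kwun, "Iterative computation for solving the variational inequality and the generalized equilibrium problem," *Journal of Applied Mathematics*, vol. 2014, Article ID 478172, 2014.

[4] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[5] T. Suzuki, "Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces," *Fixed Point Theory and Applications*, vol. 2005, pp. 103–123, 2005.

[6] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[7] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

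[8] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.

[9] K. Aoyama and F. Kohsaka, "Viscosity approximation process for a sequence of quasinonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2014, article 17, 2014.

[10] K. Aoyama, "Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space," arXiv:1709.08901, 2017.

[11] P. Barros, R. Behling, V. Guigues, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[12] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[13] D. L. Zhu and P. Marcotte, "Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities," *SIAM Journal on Optimization*, vol. 6, pp. 714–726, 1996.

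[14] K. Fan, I. Glicksberg, and A. J. Hoffman, "Systems of inequalities involving convex functions," *Proceedings of the American Mathematical Society*, vol. 8, pp. 617–622, 1957.
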